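\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MC}{\textsc{Max-Cut}}
\newcommand{\MD}{\textsc{Max-DiCut}}
\newcommand{\MS}{\textsc{Max-2SAT}}

\title{A Local Lemma for Brownian Rounding and its Applications to Simultaneous Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized rounding of a semidefinite program controls one objective, in expectation. We study how to obtain a single assignment that is good for $k$ objectives at once, where each objective is a weighted Boolean constraint satisfaction instance of bounded arity with its own target value.

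We show that any Gaussian rounding scheme that keeps integral variables fixed, and uses no shared randomness besides the Gaussian projections, retains its approximation ratio up to $\eps$ on all $k$ objectives. For fixed $\eps$, our randomized algorithm takes $\Delta^{O(k)}$ times polynomial time, where $\Delta\ge2$ bounds the number of objectives that any one objective overlaps. The ratio is $0.940$ for \MS, where it is optimal under the Unique Games Conjecture, and $0.878-\eps$ for \MC. If every objective is regular, the running time is polynomial for any $k$. For \MS\ with constant $\Delta$, the exponent $O(k)$ is optimal under the randomized Exponential Time Hypothesis.

The main tool is a local lemma for Gaussian vectors whose covariance has small weighted spectral norm, a setting in which no two bad events need be independent. We drive all variables by one Brownian motion, start them at different times, and choose the starting times by a percolation argument.
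\end{abstract}

\section{Introduction}

Since the work of Goemans and Williamson~\cite{GW}, the strongest approximation algorithms for constraint satisfaction problems (CSPs) have solved a semidefinite program (SDP) and rounded it with Gaussian noise. The analysis bounds the probability that each constraint is satisfied and then adds up these bounds. This suffices for one objective. With several objectives it does not, because different objectives may be served by different outcomes of the noise.

Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh~\cite{ABGNSS} introduced Sticky Brownian Motion rounding and showed that its output is concentrated. They used this to approximate \MC\ while nearly satisfying $k$ linear side constraints, in time $n^{\poly(\log(k)/\eps)}$. Their argument makes each violation unlikely and takes a union bound.

We consider side constraints that are themselves CSP instances. The input consists of objectives $F_1,\dots,F_k$ on variables $x\in\{-1,1\}^n$, and targets $c_1,\dots,c_k\ge0$. Here $F_j(x)$ is the weight of the constraints in the $j$-th instance that $x$ satisfies. The input is \emph{satisfiable} if some $x^*$ has $F_j(x^*)\ge c_j$ for all $j$. An assignment $x$ is an \emph{$\alpha$-approximation} if $F_j(x)\ge\alpha c_j$ for all $j$. This is the Pareto approximation problem of Bhangale, Kopparty and Sachdeva~\cite{BKS}. Determining the optimal approximability of such simultaneous problems is the main open question of~\cite{BKKST}.

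\subsection{Our Results and Techniques}

Throughout, $N$ is the size of the input, and $\Delta\ge2$ is an integer such that each objective shares a variable with at most $\Delta$ others. One can always take $\Delta=\max\{2,k\}$. Hidden constants depend only on $\eps$, the predicates and the rounding scheme.

\paragraph{Simultaneous rounding.}
A \emph{scheme} rounds each variable by a fixed function of its SDP marginal and its Gaussian projections, and leaves integral variables unchanged (Definition~\ref{def:scheme}). Our first result says that the ratio of a scheme for one objective is also attainable for many.

\begin{theorem}\label{thm:main}
Suppose a finite set of Boolean predicates has a scheme of ratio $\alpha$, and let $0<\eps<\alpha$. There is a randomized algorithm that, on any satisfiable input with $k$ objectives, runs in time $\Delta^{O(k)}\poly(N)$ and outputs an $(\alpha-\eps)$-approximation with high probability.
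\end{theorem}

The running time is polynomial for $k=O(\log n/\log\log n)$, and for $k=O(\log n)$ when $\Delta$ is constant. Known schemes give the following corollary, in which $\beta=0.94016\ldots$ is the constant of Lewin, Livnat and Zwick~\cite{LLZ}.

\begin{corollary}\label{cor:ratios}
Theorem~\ref{thm:main}, and Theorem~\ref{thm:additive} below, hold for \MS\ with $\alpha=\beta$ and for \MC\ with $\alpha=0.878$.
\end{corollary}

Under the Unique Games Conjecture, beating $\beta$ is NP-hard already for $k=1$~\cite{Austrin,BHZ}.\footnote{A proof of the conjecture was recently announced~\cite{UGT}. Our algorithms do not rely on it.} So the corollary determines the approximability of simultaneous \MS\ in the above ranges of $k$. Table~\ref{tab:results} compares it with earlier work.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \MS & \MC\\ \hline
\cite{BKS}, for $k=\tilde O(\log^{1/4}n)$ & $0.75$ & $0.5$\\ \hline
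\cite{BKKST}, for constant $k$ and equal targets & -- & $0.878$\\ \hline
This paper, for $k=O(\log n/\log\Delta)$ & $0.940$ & $0.878$\\ \hline
This paper, for regular objectives and any $k$ & $0.940$ & $0.878$\\ \hline
\end{tabular}
\caption{Ratios attained in polynomial time, up to an arbitrarily small $\eps$.}
\label{tab:results}
\end{table}

\paragraph{Arbitrarily many objectives.}
If an additive error is allowed, the number of objectives is no longer the relevant parameter. Suppose each objective has total weight at most $1$. Let the \emph{degree} $\pi_j(i)$ be the weight of the constraints of $F_j$ that contain variable $i$, and put
\[
\kappa=\sum_{i=1}^n\max_j\pi_j(i).
\]
If the predicates have arity at most $r$, then $\kappa\le rk$. An objective is \emph{regular} if all $n$ variables have the same degree in it. If all objectives are regular, then $\kappa\le r$.

\begin{theorem}\label{thm:additive}
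In the setting of Theorem~\ref{thm:main}, suppose each objective has total weight at most $1$. In time $\Delta^{O(\kappa)}\poly(N)$ we can find, with high probability, an assignment $x$ with $F_j(x)\ge\alpha c_j-\eps$ for all $j$. If all objectives are regular, we can find an $(\alpha-\eps)$-approximation in time $\poly(N)$, for any $k$.
\end{theorem}

Neither factor in the exponent $\kappa\log\Delta$ can be improved in general. The first part of the next theorem is essentially an observation from~\cite{BKS}.

\begin{theorem}\label{thm:lower}
Assume the randomized Exponential Time Hypothesis, and let $0<\eps<\alpha/30$. For \MS\ objectives of total weight at most $1$, the guarantee $F_j(x)\ge\alpha c_j-\eps$ cannot be obtained in time $2^{o(k)}\poly(N)$, even when $\Delta=O(1)$. It also cannot be obtained in time $k^{o(\kappa)}\poly(N)$.
\end{theorem}

\paragraph{A local lemma.}
Both algorithms rest on Theorem~\ref{thm:local}, which replaces the union bound over $k$ objectives by a condition that involves only $\Delta$. The Lov\'asz Local Lemma does not give this. Every objective is a function of the same Gaussian vector, so even objectives on disjoint sets of variables are dependent.

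\paragraph{Remark.}
Two gaps remain. First, without a bound on the overlap, Theorem~\ref{thm:main} takes time $k^{O(k)}\poly(N)$, while our lower bound in terms of $k$ alone only excludes $2^{o(k)}$. Second, we do not cover roundings that draw the rounding function itself at random. Some restriction of this kind is to be expected, since Bhangale and Khot~\cite{BK} show that the Goemans--Williamson constant is Unique Games-hard to attain for simultaneous \MC.

\subsection{Overview}

\subsubsection{Delayed Brownian Rounding}
Let $B(t)$ be a Brownian motion whose covariance is given by the SDP. Ordinary Gaussian rounding hands variable $i$ the increment $B_i(1)-B_i(0)$. If some objective does badly, we would like to give its variables fresh noise. Doing so would destroy their correlation with the remaining variables, and the neighboring objectives need that correlation.

Instead, we hand variable $i$ the increment $B_i(t_i+1)-B_i(t_i)$ for a \emph{delay} $t_i\ge0$. Increasing a delay by $1$ gives entirely fresh noise. On the other hand, two variables whose delays differ slightly keep almost all of their correlation. We therefore delay a failed objective by a little more than $1$, its neighbors by slightly less, and so on. The delays always vary slowly, so the loss in correlation does not accumulate as repairs are made.

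\subsubsection{Overview of the Analysis}
A repair may cause new failures. We show that a large delay is always explained by a long chain of failures, and that there are only $k\Delta^{O(\ell)}$ possible chains of length $\ell$. The failures in a chain are not independent. However, if the suitably weighted covariance has spectral norm at most $\delta$, then Gaussian concentration applied to the \emph{sum} of the $\ell$ objectives bounds the probability of the chain by $e^{-\Omega(\ell/\delta)}$. It is therefore enough to take $\delta$ of order $1/\log\Delta$.

To find an SDP solution with this spectral bound we use only the basic SDP. If no such solution is found, the dual yields a random direction that is correlated with $x^*$. We take a short step in this direction and try again. After $O(\kappa/\delta)$ lucky steps there is no room for further progress, so the search must succeed.

\subsection{Related Work}

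Simultaneous approximation of CSPs was studied systematically in~\cite{BKS}, where the idea of first guessing the influential variables of each objective appears. Bhangale, Khot, Kopparty, Sachdeva and Thiruvenkatachari~\cite{BKKST} combined it with the Sum of Squares hierarchy to treat a constant number of \MC\ instances. We use their rounding function.

For cardinality constraints, Raghavendra and Tan~\cite{RT} round a decorrelated SDP solution, which they obtain by conditioning as in~\cite{BRS,GS11}. The papers~\cite{ABGNSS,MPV} follow this approach for several constraints. Our decorrelation step is closer to subspace enumeration~\cite{ABS}, which Anderson, Hopkins, Rajaraman and Steurer~\cite{AHRS} combine with the basic SDP on graphs of low threshold rank. Guruswami and Sinop~\cite{GS12} give another way to speed up conditioning.

The way we choose delays is adapted from the Lipschitz percolation theorem of Dirr, Dondl, Grimmett, Holroyd and Scheutzow~\cite{DDGHS}, which concerns independent sites on a lattice. Our chains play the role of the witness trees of Moser and Tardos~\cite{MT}, whose algorithm we also use in the last step of the rounding.

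\section{A Local Lemma via Lipschitz Percolation}\label{sec:local}

In this section we prove the local lemma for general Lipschitz functions of a Gaussian vector. We write $|\cdot|$ for the Euclidean norm and $\log$ for the natural logarithm.

\subsection{Statement and the Delayed Brownian Rounding Algorithm}

Let $\pi_1,\dots,\pi_k\in\R^n_{\ge0}$ satisfy $\sum_i\pi_j(i)\le1$, and let $D$ be the diagonal matrix with $D_{ii}=\max_j\pi_j(i)$. The \emph{overlap graph} joins $j\ne j'$ when the supports of $\pi_j$ and $\pi_{j'}$ meet. We assume that its degree is at most $\Delta$, and write $\dist$ for its shortest path distance. Let $\Phi_1,\dots,\Phi_k:(\R^m)^n\to\R$ satisfy
\begin{equation}\label{eq:lip}
|\Phi_j(g)-\Phi_j(g')|\le\sum_i\pi_j(i)\,|g_i-g_i'|.
\end{equation}

\begin{theorem}\label{thm:local}
For every $m\ge1$ and $\eps\in(0,1)$ there is $c>0$ such that the following holds. Let $C\succeq0$ satisfy $C_{ii}\le1$ and $D^{1/2}CD^{1/2}\preceq\delta I$, where $\delta\le c/\log\Delta$. Let $G\in(\R^m)^n$ be a centered Gaussian with covariance $C\otimes I_m$, and let $a_j\le\E\Phi_j(G)$. Then there is $g\in(\R^m)^n$ with
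\[
\Phi_j(g)\ge a_j-\eps\qquad\text{for all }j.
\]
It can be found with probability at least $3/4$ using $\poly(n,k)$ operations and evaluations of the $\Phi_j$.
\end{theorem}

Some spectral condition is needed. For a single standard Gaussian, $\max\{g,0\}$ and $\max\{-g,0\}$ both have positive mean, but one of them always vanishes.

We now define the algorithm. Let $L=\lceil8m/\eps^2\rceil$ and $R=L+2$. Let $B(t)$ be Brownian motion with covariance $C\otimes I_m$. For integers $h\ge0$ put
\[
G(h)=B(h/L+1)-B(h/L)=L^{-1/2}(\xi_h+\dots+\xi_{h+L-1}),
\]
where the normalized increments $\xi_0,\xi_1,\dots$ are independent copies of $G$. Define
\[
\Psi_{j,h}=\Phi_j(G(h))-\sum_i\pi_j(i)\,|G_i(h+1)-G_i(h)|,
\]
and say that the pair $(j,h)$ is \emph{blocked} if $\Psi_{j,h}<a_j-\eps$.

\begin{enumerate}
\item Set $H(j)=0$ for all $j$.
\item While there is a $j$ such that $(j,h)$ is blocked, where $h=H(j)$, \emph{process} this pair by setting
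\[
H(j')\leftarrow\max\{H(j'),\;h+R-\dist(j,j')\}\qquad\text{for all }j'.
\]
\item Output $g_i=G_i(h_i)$, where $h_i=\max\{H(j):\pi_j(i)>0\}$, or $h_i=0$ if there is no such $j$.
\end{enumerate}

\noindent\textbf{Remark:} We describe all algorithms with exact real arithmetic, exact SDP solutions and exact Gaussian expectations. The arguments tolerate small errors. For example, estimating each $\Psi_{j,h}$ to within $\eps/4$, which in our application can be done by sampling, only changes the constants below.

\subsection{Analysis of the Algorithm}

We first check that the output is correct.

\begin{lemma}\label{lem:correct}
If the algorithm stops, then $\Phi_j(g)\ge a_j-\eps$ for all $j$.
\end{lemma}
\begin{proof}
On each component of the overlap graph, $H$ is a maximum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Hence $\pi_j(i)>0$ implies $h_i\in\{H(j),H(j)+1\}$. By~\eqref{eq:lip}, $\Phi_j(g)\ge\Psi_{j,H(j)}$, and the pair $(j,H(j))$ is not blocked.
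\end{proof}

Call a sequence $(j_1,h_1),\dots,(j_\ell,h_\ell)$ \emph{separated} if $|h_s-h_t|\ge L+1$ whenever $s\ne t$ and $\dist(j_s,j_t)\le1$. The next lemma is our substitute for independence.

\begin{lemma}\label{lem:joint}
For any fixed separated sequence of length $\ell$, the probability that all of its pairs are blocked is at most $\exp(-\ell\eps^2/(32\delta))$.
\end{lemma}

We prove the lemma after deducing the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
After $(j,h)$ is processed, every $j'$ with $\dist(j,j')\le1$ has $H(j')\ge h+L+1$, and $H$ never decreases. So the processed pairs form a separated sequence.

If a processed pair $(j,h)$ has $h>0$, its \emph{parent} is the earlier pair whose processing set $H(j)$ to $h$. Following parents from any processed pair, and reversing the order, gives a separated sequence of blocked pairs with
\begin{equation}\label{eq:chain}
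h_1=0,\qquad h_{t+1}=h_t+R-\dist(j_t,j_{t+1})\ge0.
\end{equation}
Call any separated sequence satisfying~\eqref{eq:chain} a \emph{chain}.

In a chain of length $\ell$ we have $\sum_t\dist(j_t,j_{t+1})\le R\ell$, and the $j_t$ determine the $h_t$. We can thus describe the chain by giving $j_1$ and then a shortest path from each $j_t$ to $j_{t+1}$, followed by a stop symbol. After padding, this is a word of length $(R+1)\ell$ over $\Delta+1$ symbols. So there are at most $k(\Delta+1)^{(R+1)\ell}\le k\Delta^{(2R+2)\ell}$ chains of length $\ell$.

Take $c=\eps^2/(32(2R+3))$ and $\ell=\lceil\log_2(4k)\rceil$. By Lemma~\ref{lem:joint}, the probability that some chain of length $\ell$ is entirely blocked is at most
\[
k\Delta^{(2R+2)\ell}\,\Delta^{-(2R+3)\ell}\le k2^{-\ell}\le\tfrac14 .
\]
Suppose that no such chain is blocked. Initial segments of chains are chains, so every processed pair ends a chain shorter than $\ell$, and therefore has $h<R\ell$. Processing $(j,h)$ increases $H(j)$ by $R$. Hence each $j$ is processed at most $\ell$ times, and the algorithm stops within $k\ell$ iterations. Lemma~\ref{lem:correct} completes the proof.
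\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Since $G(h+1)-G(h)=L^{-1/2}(\xi_{h+L}-\xi_h)$, we have
\[
\E|G_i(h+1)-G_i(h)|\le\sqrt{2m/L}\le\eps/2,
\]
and so $\E\Psi_{j,h}\ge a_j-\eps/2$. Let $Y=\sum_t\Psi_{j_t,h_t}$. If all the pairs are blocked, then $Y<\E Y-\ell\eps/2$.

Write $\xi_s=(C^{1/2}\otimes I_m)\zeta_s$, where the $\zeta_s$ are independent standard Gaussians. We bound the Lipschitz constant of $Y$ as a function of $\zeta$. Add a vector $\zeta'$ to $\zeta$, let $\xi'$ be the resulting change in $\xi$, and put
\[
e_{t,i}=\Bigl(\sum_{s=h_t}^{h_t+L}|\xi'_{s,i}|^2\Bigr)^{1/2}.
\]
By Cauchy--Schwarz, and since $L\ge2$, each of $G_i(h_t)$ and $G_i(h_t+1)-G_i(h_t)$ changes by at most $e_{t,i}$. So $Y$ changes by at most
\[
2\sum_{t,i}\pi_{j_t}(i)\,e_{t,i}\le2\sqrt\ell\,\Bigl(\sum_{t,i}\pi_{j_t}(i)\,e_{t,i}^2\Bigr)^{1/2}.
\]
Fix $i$. The indices $j_t$ with $\pi_{j_t}(i)>0$ are pairwise at distance at most $1$. As the sequence is separated, their windows $[h_t,h_t+L]$ are disjoint. Therefore
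\[
\sum_{t,i}\pi_{j_t}(i)\,e_{t,i}^2\le\sum_s\sum_iD_{ii}|\xi'_{s,i}|^2\le\|D^{1/2}C^{1/2}\|^2\,|\zeta'|^2\le\delta|\zeta'|^2 .
\]
Thus $Y$ is $2\sqrt{\ell\delta}$-Lipschitz. A $\lambda$-Lipschitz function of a standard Gaussian falls $u$ below its mean with probability at most $e^{-u^2/(2\lambda^2)}$. Taking $u=\ell\eps/2$ proves the lemma.
\end{proof}

\section{Constraint Satisfaction with Many Objectives}\label{sec:csp}

In this section we apply the local lemma to SDP rounding and prove Theorem~\ref{thm:additive}.

\subsection{Problem Definition and Basics}

Fix a finite set of $\{0,1\}$-valued predicates on at most $r$ Boolean variables, none of them identically zero. A constraint $e$ applies a predicate $P_e$ to distinct variables. An objective is a sum $F_j(x)=\sum_ew_{j,e}P_e(x)$ with $w_{j,e}\ge0$.

\begin{definition}\label{def:scheme}
A \emph{scheme} is a measurable, efficiently computable function $f:[-1,1]\times\R^m\to\{-1,1\}$ with $f(1,\cdot)=1$ and $f(-1,\cdot)=-1$. It has \emph{ratio} $\alpha\in(0,1]$ if the following holds for every predicate $P$ and every distribution $\mu$ on its inputs. Let $b_i$ be the means of the coordinates under $\mu$, and let $\Gamma$ be the correlation matrix of the non-constant coordinates. If $(g_i)$ is a centered Gaussian with covariance $\Gamma\otimes I_m$ and $x_i=f(b_i,g_i)$, then $\E P(x)\ge\alpha\,\E_\mu P$.
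\end{definition}

The main examples are \emph{threshold schemes}. Here $m=1$, and for $|b|<1$ we set $f(b,g)=1$ when $g$ exceeds a threshold, chosen so that $f(b,\cdot)$ has mean $\varphi(b)$ for a given function $\varphi$. By the computation of Eldan and Naor~\cite{EN}, this is also the output of their slowed-down Sticky Brownian Motion started at $\varphi(b)$. We use two known results, both proved with computer assistance.

\begin{fact}[\cite{LLZ,Austrin,BHZ}]\label{fact:sat}
The threshold scheme with $\varphi(b)=\beta b$ has ratio $\beta$ on every clause with two non-constant variables.
\end{fact}

\begin{fact}[\cite{BKKST}]\label{fact:cut}
The threshold scheme with $\varphi(b)=0.79b+0.07b^3+0.14b^7$ has ratio $0.878$ for \MC.
\end{fact}

In Fact~\ref{fact:sat}, a non-constant literal of mean $b$ is made true with probability $(1+\beta b)/2\ge\beta(1+b)/2$. This covers unit clauses and clauses with a constant variable. So Corollary~\ref{cor:ratios} follows from Theorems~\ref{thm:main} and~\ref{thm:additive}.\footnote{The theorems also apply to the threshold scheme of~\cite{LLZ} for \MD. Its ratio of $0.874$ was obtained numerically and is not rigorous; see~\cite{BHPZ}.}

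\subsection{Semidefinite Relaxation}

Our algorithms begin by fixing some variables. The others are called \emph{free}. A point of the relaxation $\KK$ consists of a vector $b\in\R^n$, a symmetric matrix $X$, and a distribution $\mu_e$ on the variables of each constraint $e$, subject to the following conditions.
\begin{enumerate}
\item $\left(\begin{smallmatrix}1&b^\top\\b&X\end{smallmatrix}\right)\succeq0$, and $X_{ii}=1$ for all $i$.
\item The first and second moments of each $\mu_e$ agree with $b$ and $X$.
\item If variable $i$ is fixed, then $b_i$ is its value.
\item $\sum_ew_{j,e}\,\E_{\mu_e}P_e\ge c_j$ for all $j$.
\end{enumerate}
The set $\KK$ is compact and convex. If the fixed values agree with $x^*$, it contains the point induced by $x^*$. We write $\Sigma=X-bb^\top\succeq0$ for the covariance matrix.

\begin{lemma}\label{lem:decor}
Let $D\succeq0$ be diagonal with trace $\kappa$, and let $\delta>0$. Suppose $\KK$ contains the point induced by $x^*$. There is an algorithm that runs in time $\poly(N,\kappa/\delta)$ and, with probability at least $10^{-20\kappa/\delta}$, returns a point of $\KK$ with $D^{1/2}\Sigma D^{1/2}\preceq\delta I$.
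\end{lemma}
\begin{proof}
For $y\in\R^n$ define
\[
M_y=D^{1/2}\Sigma D^{1/2}+(D^{1/2}b-y)(D^{1/2}b-y)^\top .
\]
The terms quadratic in $b$ cancel, so $M_y$ is an affine function on $\KK$. By the minimax theorem,
\[
\min_{\KK}\lambda_{\max}(M_y)=\max_{Q\succeq0,\ \mathrm{tr}\,Q=1}\ \min_{\KK}\ \langle Q,M_y\rangle .
\]
Start with $y=0$ and solve this SDP. If its value is at most $\delta$, return the minimizer. It has the required property because $D^{1/2}\Sigma D^{1/2}\preceq M_y$. Otherwise take an optimal $Q$, sample $\gamma\sim\mathcal N(0,Q)$, replace $y$ by $y+\sqrt\delta\,\gamma/20$, and repeat. Give up if more than $20\kappa/\delta$ updates are needed.

Let $z=D^{1/2}x^*-y$, so that initially $|z|^2=\kappa$. At the point induced by $x^*$ we have $M_y=zz^\top$. Hence $z^\top Qz>\delta$ whenever an update is made. Call the update \emph{lucky} if $\langle\gamma,z\rangle\ge\sqrt\delta$ and $|\gamma|^2\le20$. The first event has probability at least $0.15$. Since $\E|\gamma|^2=1$, the second fails with probability at most $0.05$. So, given the past, each update is lucky with probability at least $1/10$.

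A lucky update decreases $|z|^2$ by at least $2\delta/20-\delta/20=\delta/20$. Thus a run in which all updates are lucky returns a point after at most $20\kappa/\delta$ updates. Such a run has probability at least $10^{-20\kappa/\delta}$.
\end{proof}

\subsection{Rounding Algorithm}

We add a little noise to the point given by Lemma~\ref{lem:decor}. This splits the Gaussian of each variable into a shared part and a private part. We choose the shared parts by Theorem~\ref{thm:local} and the private parts by the ordinary local lemma. The noise also gives each objective a fixed fraction of its satisfiable weight, which we use to handle small targets.

\begin{lemma}\label{lem:round}
For all $\nu,\eta\in(0,1)$ there is $c'>0$ such that the following holds with $\delta=c'/\log\Delta$. Suppose each objective has total weight at most $1$, the fixed values agree with an assignment $x^*$ that meets all targets, and $\pi_j(i)\le\delta$ for every $j$ and every free $i$. Let $W_j$ be the weight of the constraints of $F_j$ that some setting of the free variables satisfies. Then in time $\poly(N)$, and with probability at least $\frac12\cdot10^{-20\kappa/\delta}$, we can extend the fixed values to an assignment $x$ with
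\[
F_j(x)\ge\alpha\max\{(1-r\nu)c_j,\ (\nu/2)^rW_j\}-\eta\qquad\text{for all }j.
\]
\end{lemma}

We again postpone the proof of the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Take $\nu=\eps/(2r)$ and $\eta=\eps/2$. At most $\kappa/\delta$ variables have $\max_j\pi_j(i)>\delta$. Fix them to random values, which agree with $x^*$ with probability at least $2^{-\kappa/\delta}$. Since $c_j\le1$, a successful run of Lemma~\ref{lem:round} then gives $F_j(x)\ge\alpha c_j-\eps$ for all $j$. One trial succeeds with probability at least $\frac12\Delta^{-O(\kappa)}$. Success can be checked, so repeating the trial proves the first claim.

Now suppose the objectives are regular. Scale each to total weight $1$, so that $\pi_j(i)\le r/n$ and $\kappa\le r$. Take the same $\nu$, and $\eta=(\eps/2)(\nu/2)^r$. If $r/n>\delta$, try all $2^n\le2^{r/\delta}=\Delta^{O(1)}$ assignments. Otherwise apply Lemma~\ref{lem:round} with no fixed variables. Then $W_j=1$, and we get
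\[
F_j(x)\ge(\alpha-\eps/2)\max\{(1-\eps/2)c_j,\ (\nu/2)^r\}\ge(\alpha-\eps)c_j .
\]
We may take $\Delta\le\max\{2,k\}$, so polynomially many trials suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $D_{ii}=\max_j\pi_j(i)$ for free $i$, and $D_{ii}=0$ for fixed $i$. Run Lemma~\ref{lem:decor}, and suppose that it succeeds. From now on all vectors and matrices, including the $\pi_j$, are restricted to the free variables. Write $a_j=\alpha\max\{(1-r\nu)c_j,(\nu/2)^rW_j\}$.

\emph{Adding noise.} Obtain $\tilde\mu_e$ from $\mu_e$ by replacing each free variable, independently with probability $\nu$, by a uniform sign. Then $\E_{\tilde\mu_e}P_e\ge(1-r\nu)\E_{\mu_e}P_e$. If some setting of the free variables satisfies $e$, then also $\E_{\tilde\mu_e}P_e\ge(\nu/2)^r$. Hence
\begin{equation}\label{eq:value}
\alpha\sum_ew_{j,e}\,\E_{\tilde\mu_e}P_e\ge a_j .
\end{equation}
The means and covariances of the $\tilde\mu_e$ agree with
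\[
\tilde b=(1-\nu)b,\qquad\tilde\Sigma=(1-\nu)^2\Sigma+\bigl(1-(1-\nu)^2\bigr)I .
\]
Let $S$ be the diagonal matrix with $S_{ii}^2=\tilde\Sigma_{ii}\in[\nu,1]$. The correlation matrix $\Gamma=S^{-1}\tilde\Sigma S^{-1}$ satisfies $\Gamma\succeq\nu I$. Put $C=\Gamma-\nu I$. Since $D\preceq\delta I$,
\begin{equation}\label{eq:spectral}
D^{1/2}CD^{1/2}\preceq S^{-1}D^{1/2}(\Sigma+I)D^{1/2}S^{-1}\preceq\frac{2\delta}{\nu}I .
\end{equation}

\emph{The shared parts.} For $g\in(\R^m)^n$ and independent standard Gaussians $u_i\in\R^m$, set
\[
x_i=f(\tilde b_i,\ g_i+\sqrt\nu\,u_i)
\]
for each free $i$, and let $\widehat F_j(g)=\E_uF_j(x)$. If $G$ is a centered Gaussian with covariance $C\otimes I_m$, then $G+\sqrt\nu\,u$ has covariance $\Gamma\otimes I_m$. So Definition~\ref{def:scheme} and~\eqref{eq:value} give $\E\widehat F_j(G)\ge a_j$.

Moving $g_i$ to $g_i'$ changes the law of $g_i+\sqrt\nu\,u_i$ by at most $|g_i-g_i'|/\sqrt\nu$ in total variation. Changing $x_i$ changes $F_j$ by at most $\pi_j(i)$. Hence the functions $\Phi_j=\sqrt\nu\,\widehat F_j/r$ satisfy~\eqref{eq:lip} with the weights $\pi_j/r$, which sum to at most $1$. By~\eqref{eq:spectral}, if $c'$ is small enough, Theorem~\ref{thm:local} applies with error $\sqrt\nu\,\eta/(2r)$. With probability at least $3/4$ it returns $g$ with $\widehat F_j(g)\ge a_j-\eta/2$ for all $j$.

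\emph{The private parts.} Fix this $g$. The $x_i$ are now independent, and $\sum_i\pi_j(i)^2\le r\delta$. By McDiarmid's inequality, for small enough $c'$,
\[
\Pr\bigl[F_j(x)<\widehat F_j(g)-\eta/2\bigr]\le\exp\Bigl(-\frac{\eta^2}{2r\delta}\Bigr)\le\frac1{\mathrm{e}(\Delta+1)} .
\]
Each of these $k$ events shares variables with at most $\Delta$ others. Under these conditions the algorithm of Moser and Tardos~\cite{MT} avoids all of them after at most $k$ resamplings in expectation. We stop it after $4k$ resamplings, so it succeeds with probability at least $3/4$. Since $(3/4)^2\ge1/2$, the lemma follows.
\end{proof}

\section{Extension to Arbitrary Targets}\label{sec:pareto}

We now prove Theorem~\ref{thm:main}. The difficulty is that a target may be tiny compared with the total weight of its objective, so that an additive error is useless. We fix $O(\log\Delta)$ variables per objective. After this, each objective either has little undecided weight, or has so much well-spread weight that the noise in Lemma~\ref{lem:round} already meets its target.

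Discard the objectives with $c_j=0$, and scale the others so that $c_j=1$. Set
\[
\nu=\frac{\eps}{2r},\qquad K=\frac{2}{\alpha(\nu/2)^r},\qquad\eta=\frac{\eps}{2rK},
\]
and let $\delta$ be given by Lemma~\ref{lem:round}. Call a constraint \emph{live} if it has a free variable and some setting of the free variables satisfies it. Fixing more variables never makes a constraint live again.

A \emph{packing} of $F_j$ gives weights $0\le w'_e\le w_{j,e}$ to its live constraints, such that the total weight is at most $K$ and every free variable has degree at most $\delta K$. The packing is \emph{full} if its total weight is $K$.

\begin{lemma}\label{lem:guess}
There is a polynomial time procedure that adaptively selects at most $2r^2k/\delta$ variables to be fixed. Whatever values they receive, at the end every objective satisfies one of the following.
\begin{enumerate}
\item[(A)] Its live constraints have total weight at most $rK$, and every free variable has degree at most $\delta K$ in them.
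\item[(B)] It has a full packing, which the procedure finds.
\end{enumerate}
\end{lemma}
\begin{proof}
A maximal packing of $F_j$ can be found greedily. Suppose it is not full, and let $T$ be the set of free variables whose degree in it is exactly $\delta K$. Then $|T|\le r/\delta$. By maximality, every live constraint that misses $T$ has $w'_e=w_{j,e}$. So these constraints have total weight less than $K$. A \emph{round} for $F_j$ fixes the variables of $T$.

We perform rounds as long as some objective has had fewer than $r$ rounds and its greedy packing is not full. Consider $F_j$ just after its $r$-th round. A constraint that met $T$ in all $r$ rounds has no free variable left. So each live constraint missed $T$ in some round, and the live weight of $F_j$ is at most $rK$. At this point we also fix all free variables of degree more than $\delta K$ in its live constraints. There are at most $r^2/\delta$ of them. From then on $F_j$ satisfies (A).

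When the procedure stops, every objective with fewer than $r$ rounds satisfies (B). Each objective accounts for at most $2r^2/\delta$ fixed variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Lemma~\ref{lem:guess} with uniformly random values. With probability at least $2^{-2r^2k/\delta}$ they all agree with $x^*$, which we now assume. We define new objectives $F_j'$ and targets $c_j'$.

In case (A), let $F_j'$ be the live part of $F_j$ divided by $rK$. Let $s_j$ be the weight of the satisfied constraints of $F_j$ that have no free variable. Every extension $x$ of the fixed values has $F_j(x)=s_j+rKF_j'(x)$. So $x^*$ meets the target $c_j'=\max\{1-s_j,0\}/(rK)$.

In case (B), let $F_j'$ be the full packing divided by $rK$, and let $c_j'=0$. Then $F_j(x)\ge rKF_j'(x)$, and the satisfiable weight of $F_j'$ is $1/r$.

The new objectives satisfy the hypotheses of Lemma~\ref{lem:round}, with the same $\Delta$ and with $\kappa\le rk$. Suppose that the lemma succeeds and returns $x$. In case (A),
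\[
F_j(x)\ge s_j+\alpha(1-\eps/2)\max\{1-s_j,0\}-rK\eta\ge\alpha-\eps .
\]
In case (B),
\[
F_j(x)\ge\alpha(\nu/2)^rK-rK\eta=2-\eps/2\ge1 .
\]
One trial takes polynomial time and succeeds with probability at least $2^{-O(k/\delta)}=\Delta^{-O(k)}$. Success can be checked, so $\Delta^{O(k)}\poly(N)$ trials suffice.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}

Both reductions start from a 3CNF formula on $M$ variables and use only unit clauses. All targets are at least $1/30$, so the assumed guarantee implies $F_j(x)>0$ for every $j$.

\paragraph{Constant overlap.}
By the sparsification lemma~\cite{IPZ} and the standard copying of variables, we may assume that every variable occurs in $O(1)$ clauses. For each clause, create an objective that contains its literals as unit clauses of weight $1/3$, with target $1/3$. Then $k=O(M)$ and $\Delta=O(1)$. A satisfying assignment meets all targets, and an assignment that makes every objective positive satisfies the formula. So time $2^{o(k)}\poly(N)$ would decide the formula in time $2^{o(M)}$.

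\paragraph{Many objectives.}
Split the variables into $q=\lceil M/s\rceil$ blocks of $s=\lceil\log_2M\rceil$ bits, padding the last block. Encode each block with a binary code of length $s'=O(s)$ and minimum distance at least $s'/4$. The greedy Gilbert--Varshamov construction gives such a code in time $\poly(M)$. The variables of our instance are the $qs'$ code bits.

Fix three blocks. A word on their $3s'$ bits is \emph{valid} if it consists of three codewords whose messages satisfy every clause contained in these blocks. For each word $z$ at Hamming distance at least $s'/10$ from all valid words, create the objective
\[
F_z(x)=\frac{|\{i:x_i\ne z_i\}|}{3s'}
\]
with target $1/30$, where $i$ ranges over these $3s'$ bits. Do this for all triples of blocks. Then $k\le q^32^{3s'}=\poly(M)$ and $\kappa\le q/3$, so $\kappa\log k=O(M)$.

The encoding of a satisfying assignment meets all targets. Conversely, suppose that $x$ makes every objective positive. Then its restriction to a triple of blocks is none of the words $z$, so it is within distance less than $s'/10$ of a valid word. Each block of $x$ is this close to at most one codeword. Decoding the blocks therefore gives one assignment that satisfies every clause. So time $k^{o(\kappa)}\poly(N)$ would decide the formula in time $2^{o(M)}$. \qed

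\end{document}
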